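# EXACT MINIMAX BOUNDS FOR THE PROBABILITIES OF SMALL INTERVALS UNDER RANDOM CENSORSHIP

Claude

*Autonomous unpublished manuscript*

We determine, with the exact asymptotic constant, how well the probabilities of all intervals of mass at most $p_n$ can be estimated from randomly censored data. The density ranges over a given Lipschitz class and is bounded below on a compact interval on which censoring is not complete. For $p_n\to0$ with $np_n/\log n\to\infty$, the Kaplan–Meier estimator is asymptotically minimax if and only if $np_n^3/\log n\to\infty$. In the critical range, estimators that are additive in the interval attain the two-point bound of optimal recovery exactly when an explicit parameter is at most 1 or is an integer. Among additive estimators that keep the Kaplan–Meier rate at all scales, an explicit step kernel is optimal.

**1. Introduction.** Let i.i.d. lifetimes $T_i$ be censored by an independent i.i.d. sequence $C_i$, so that the data are $\min(T_i,C_i)$ and $1\{T_i<C_i\}$, $i\le n$. Write $F(I)$ for the probability that a lifetime falls in the interval $I$, and $F_n(I)$ for its Kaplan–Meier (1958) estimate. Extending work of Stute (1982), Schäfer (1986) proved that on a suitable interval $[0,B]$,

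$$\sup_{F(I)\le p_n}|F_n(I)-F(I)|=O\big((p_n\log n/n)^{1/2}\big)\quad\text{a.s.}$$

His standing assumption is that the density is Lipschitz and bounded away from zero. We ask how far any estimator can improve on this bound under that assumption.

For $F_n$ itself, exact constants were found by Deheuvels and Einmahl (2000). For uncensored data without smoothness restrictions, the optimality of empirical interval probabilities was studied by Li, Munk, Sieling and Walther (2020). Under smoothness restrictions, exact minimax constants are known for the uniform error of a curve estimator (Korostelev (1993); Donoho (1994); Korostelev and Nussbaum (1999)). There the constant is given by a two-point problem of optimal recovery, and a kernel estimator attains it. Giné and Nickl (2009) constructed estimators that are rate optimal for the density and efficient for the distribution function. These results concern infinitesimal intervals and intervals of fixed size. To our knowledge, the minimax constant for the scales in between has not been determined, even without censoring.

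Theorem 5.1 gives this constant over a fixed Lipschitz class, for every sequence $p_n$ allowed by Schäfer, in the sense of convergence in probability uniformly over the class. The answer is given by one of three functions $\omega\le\alpha\le\rho$, according to what is required of the estimator:

- $\omega$, the two-point modulus, if each interval may be estimated separately;
- $\alpha$, a modulus defined by cycles of hypotheses, if the estimates must be the increments of one function, as they are for any estimator of the survival function;
- $\rho$, if in addition Schäfer's rate must be kept at all other scales.

The functions $\omega$ and $\rho$ are explicit. The three can differ asymptotically only when $p_n$ is of order $(\log n/n)^{1/3}$, and their relation is then arithmetic (Theorem 3.3). For an explicit parameter $c$, all three agree if $c\le1$ or $c$ is an integer. At $c=\frac32,\frac52,\dots$ we have $\omega<\alpha=\rho$, and for all other $c$ we have $\omega<\alpha<\rho$. In this last case the two-point bound is not attainable by additive estimators, and the usual kernel smoothers are not minimax among them. We then have no closed form for $\alpha$, but the explicit bounds differ by less than one percent.

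Section 3 treats the deterministic problems, and Section 4 contains the two probabilistic lemmas. Section 5 combines them. It also shows that, in part of the critical range, no additive estimator is minimax at two proportional scales at once.

**2. Notation and assumptions.** The survival function $G$ of $C_i$ is fixed and continuous, with $\gamma=G(B)>0$. The value $\gamma=1$ is allowed. Fix $L>0$, $0<m<M$ and $0<b<1-mB$. Let $\mathcal F$ be the set of densities $f$ on $[0,\infty)$ that give mass at least $b$ to $(B,\infty)$ and satisfy

$$m\le f(x)\le M,\qquad |f(x)-f(x')|\le L|x-x'|\qquad (x,x'\in[0,B]).$$

Our lower bounds allow the estimator to know $G$ and $\mathcal F$. Our estimators use only $\gamma$ and $\mathcal F$. Throughout,

$$p_n\to0,\qquad np_n/\log n\to\infty.\tag{1}$$

We regard $F$ and $F_n$ as positive measures. An estimator $\nu_n$ assigns a real number to every interval $I=(x,x']\subset[0,B]$. Its loss is

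$$D(\nu_n,p)=\sup\{|\nu_n(I)-F(I)|: I\subset[0,B],\ F(I)\le p\}.$$

Let $\mathcal E_1$ be the class of all sequences of estimators. Let $\mathcal E_2$ consist of the *additive* ones, $\nu_n((x,x'])=\Psi_n(x')-\Psi_n(x)$, where $\Psi_n$ need not be monotone. Let $\mathcal E_3$ consist of the additive sequences for which there is a constant $C$ with

$$\sup_{f\in\mathcal F}P_f\big(D(\nu_n,q_n)>C(q_n\log n/n)^{1/2}\big)\to0\quad\text{for every }(q_n)\text{ satisfying (1)}.\tag{2}$$

We call $R_n$ the *minimax radius* of a class if, for every $\varepsilon>0$,

- some member satisfies $\sup_fP_f(D(\nu_n,p_n)>(1+\varepsilon)R_n)\to0$, and
- every member satisfies $\sup_fP_f(D(\nu_n,p_n)\ge(1-\varepsilon)R_n)\to1$.

Probabilities are outer probabilities where necessary. The symbols $o_P$ and $O_P$, and the phrase "with probability tending to 1", are meant uniformly in $f\in\mathcal F$. The letter $C$ denotes constants that may change. Put

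$$\ell_n=\frac{p_n}{m},\qquad e_n=L\ell_n^2,\qquad \lambda_n=\log\min(p_n^{-1},n^{1/3}),\qquad t_n=\frac1{e_n}\Big(\frac{2p_n\lambda_n}{\gamma n}\Big)^{1/2}.$$

Finally, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb R)$, and Lip is the set of functions on $\mathbb R$ with Lipschitz constant at most 1. We write $I_0=(-\frac12,\frac12]$, $\chi_s$ for the indicator of $sI_0$, $\chi=\chi_1$ and $U_s=\chi_s/s$.

**3. Three moduli.** For $t>0$ define $h>0$, a function $g_0\in\mathrm{Lip}$ and $\omega(t)$ by

$$\begin{array}{llll}
t^2=h^2(1-h/3),& g_0(x)=\min\{h,(\tfrac{1+h}2-|x|)_+\},&\omega(t)=h-h^2/4&(h\le1),\\[2pt]
t^2=2h^3/3,& g_0(x)=(h-|x|)_+,&\omega(t)=h-1/4&(h\ge1).
\end{array}$$

Then $\|g_0\|=t$ and $\int_{I_0}g_0=\omega(t)$. The derivative of $\omega$ with respect to $t^2$ is $1/(2\int g_0)$, which is locally Lipschitz. Put $\psi_0=g_0/\int g_0$.

If $t^2\le2/3$, set $c=h$, $Y=0$, $g=g_0$ and $\rho(t)=\omega(t)$. Larger $t$ are parametrized by $c>1$ as follows. Let $k=\lfloor c\rfloor$, $d=\operatorname{dist}(c,\mathbb Z)$, $a=d^2/(2k+1)$, and

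$$Y(x)=\frac{(d-\operatorname{dist}(x,\mathbb Z))_+}{2k+1},\qquad g(x)=(c-|x|-Y(x))1\{|x|\le c\}.$$

Since $Y(\pm c)=0$ and $|Y'|\le1/3$, the function $g$ is continuous, even and strictly decreasing on $[0,c]$. Both $Y$ and $Y+g$ belong to Lip. Moreover,

$$\sum_{j\in\mathbb Z}(c-|x+j|)_+=c^2-d^2+(2k+1)Y(x).$$

Indeed, both sides are even and 1-periodic, have mean $c^2$, and have slope $-1$ on $(0,d)$ and slope $0$ on $(d,\frac12)$. Where $Y(x)>0$, exactly $2k+1$ of the points $x+j$ lie in $(-c,c)$. Hence

$$\sum_{j\in\mathbb Z} g(x+j)=c^2-d^2.\tag{3}$$

We put $t=\|g\|$ and $\rho(t)=\int_{I_0}g$. The preceding identities give

$$t^2=\tfrac23c^3-2a(c^2-d^2)-\tfrac23ad,\qquad \rho(t)=c-\tfrac14-a.\tag{4}$$

Since $g$ increases continuously with $c$, the correspondence between $c$ and $t$ is an increasing homeomorphism of $(0,\infty)$. At integers $c=h$, so $c$ is an integer if and only if $h$ is. In all cases put $\psi=g/\int g$.

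For $c\le1$ let $\kappa=U_c$. For $c>1$ let

$$\kappa(x)=\frac{1+Y'(|x|+\frac12)}{c^2-d^2}\;\#\{j\in\mathbb Z: j\ge0,\ |x|+\tfrac12+j<c\}.$$

For example, if $c=3/2$, then $\kappa$ is $2/3$ for $|x|<1/2$ and $1/3$ for $1/2<|x|<1$.

LEMMA 3.1. *The function $\kappa$ is an even probability density supported in $[-c,c]$, with total variation at most $C/c$ and $\kappa*\chi=\psi$. Let $Z$ have density $\kappa$, and put*

$$\psi_s=\kappa*\chi_s,\qquad \beta(s)=\int_{sI_0}(E|x+Z|-|x|)\,dx\qquad(s>0).$$

*Then $\beta$ is nondecreasing, and*

$$\sup_{u\in\mathrm{Lip}}|\langle u,\psi_s-\chi_s\rangle|=\beta(s),\qquad \|\psi_s\|\le\sqrt s\,\|\psi\|\ \ (s\le1),\qquad \beta(1)+t\|\psi\|=\rho(t).\tag{5}$$

*If $h\ge1$ and $s\le1$, then also*

$$\sup_{u\in\mathrm{Lip}}|\langle u,s\psi_0-\chi_s\rangle|+t\sqrt s\,\|\psi_0\|\le\omega(t).\tag{6}$$

PROOF. The first sentence is clear for $c\le1$. Let $c>1$. For $x\ge0$ we have $\kappa(x)=-\sum_{j\ge0}\psi'(x+\frac12+j)$. The right side is even in $x$ by (3), so the formula holds almost everywhere. Integrating over $x+I_0$ and telescoping gives $\kappa*\chi=\psi$, and hence $\int\kappa=1$. On $[0,c]$ the factor $1+Y'(x+\frac12)$ lies in $[\frac23,\frac43]$ and has variation at most $4(k+1)/(2k+1)$. The counting factor is monotone and at most $2c$. This proves the variation bound.

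Let $\varphi$ be even and compactly supported, with $0\le\varphi\le1$ and $\int\varphi=s$. Then $\Phi(x)=\int_x^\infty(\varphi-\chi_s)$ is nonnegative for $x\ge0$, and

$$\langle u,\varphi-\chi_s\rangle=\int_0^\infty(u'(x)-u'(-x))\Phi(x)\,dx.\tag{7}$$

The supremum over Lip is therefore attained at $u=|x|$. This gives the first part of (5). The integrand of $\beta$ is nonnegative by Jensen's inequality. The second part follows from $\|\psi_s\|^2=E(s-|Z-Z'|)_+$, where $Z'$ is an independent copy of $Z$.

On the support of $\psi-\chi$, the function $|x|+g+Y$ is constant. Also $\langle Y,\psi-\chi\rangle=0$ by (3). Thus $\beta(1)=-\langle g,\psi-\chi\rangle=\rho(t)-t\|\psi\|$.

By (7), the left side of (6) equals $sh/3-s^2/4+2h\sqrt s/3$. This increases on $(0,1]$ and equals $h-\frac14$ at $s=1$. □

The next lemma describes the effect of moving the centre of the two-point problem away from zero.

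LEMMA 3.2. *Fix $t>0$ and a bounded Lipschitz function $y_0\ne0$. For all small $\eta>0$ there is $u\in\mathrm{Lip}$ such that $u-\eta y_0$ has compact support, $\|u-\eta y_0\|\le t$, and*

$$\int_{I_0}u=\omega(t)+\eta\langle\psi_0,y_0\rangle+O(\eta^2).$$

PROOF. Let $g_1$ be the function $g_0$ belonging to $t_1$, where $t_1^2=t^2+2\eta\langle g_0,y_0\rangle-K\eta^2$. Put

$$\zeta(x)=\min\{1,\operatorname{dist}(x,\operatorname{supp}g_1)/(2\eta\sup|y_0|)\},\qquad u=g_1+\eta\zeta y_0.$$

Then $u\in\mathrm{Lip}$ for small $\eta$. Since $\|g_1-g_0\|\le C(\eta+K\eta^2)$,

$$\|u-\eta y_0\|^2=t_1^2-2\eta\langle g_1,y_0\rangle+\eta^2\|(1-\zeta)y_0\|^2\le t^2-(K-C-CK\eta)\eta^2.$$

Choose $K$ large and then $\eta$ small. Finally $\int_{I_0}u=\omega(t_1)$, and we expand $\omega$ in $t^2$. □

A *cycle of level $t$* consists of points $x_0,x_1,\dots,x_J=x_0$ and compactly supported functions $y,u_1,\dots,u_J\in\mathrm{Lip}$ with $\|u_j-y\|\le t$. Its *gain* is the sum of oriented integrals

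$$\sum_{j=1}^J\int_{x_{j-1}}^{x_j}u_j=\sum_{j=1}^J\int_{x_{j-1}}^{x_j}(u_j-y).$$

In constructing cycles it suffices that the differences $u_j-y$ have compact support, since all the functions can then be altered in the same way outside a large interval. Define

$$\alpha(t)=\sup\{\text{gain}/J:\ \text{cycles of level }t\text{ with all }|x_j-x_{j-1}|\le1\}.$$

Clearly $\alpha$ is nondecreasing. Multiplying all the functions by a constant less than 1 shows that $\alpha(t)/t$ is nonincreasing. Since $\alpha$ is finite by the next theorem, it is continuous.

THEOREM 3.3. *For all $t>0$ we have $\omega\le\alpha\le\rho<1.01\,\omega$ and $\rho-\omega\le1/144$. Moreover:*

(i) *if $c\le1$ or $c$ is an integer, then $\omega=\alpha=\rho$;*

(ii) *if $c\in\{\frac32,\frac52,\dots\}$, then $\omega<\alpha=\rho$;*

(iii) *for all other $c$, $\omega<\alpha<\rho$.*

PROOF. Crossing $I_0$ forwards with $g_0$ and backwards with $-g_0$, with $y=0$, gives $\alpha\ge\omega$. If $I=sI_0$ with $s\le1$, $u\in\mathrm{Lip}$ and $\|u-y\|\le t$, then (5) gives

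$$\int_I(u-\kappa*y)=\langle u,\chi_s-\psi_s\rangle+\langle u-y,\psi_s\rangle\le\beta(s)+t\sqrt s\|\psi\|\le\rho.\tag{8}$$

The same holds for translates of $I$ and after a change of sign. The integrals of $\kappa*y$ cancel around a cycle, so $\alpha\le\rho$. This proves (i).

Let $c>1$. By (4), together with $3ca\le2d^2$ and $a\le1/12$,

$$(c-a)^3-h^3=3ca^2-a^3-3ad^2+ad\le ad(1-d)\le1/48.$$

Since $h\ge1$, it follows that $\rho-\omega=c-a-h\le1/144$. As $\omega\ge3/4$, this also gives $\rho<1.01\,\omega$.

*Lower bounds for $\alpha$.* Suppose that $y$ and $y+v$ are in Lip, that $v$ has compact support and $\|v\|\le t$, and that $y(x)+y(x+\frac12)$ is constant. Then $y+v(\cdot-j)$ and $y-v(\cdot-j-\frac12)$ are in Lip for every integer $j$.

Go from $-\frac12$ to $N-\frac12$ in unit steps, using the first function on the step with midpoint $j$. Take a half step to $N$. Return to $0$ in unit steps, using the second function on the step with midpoint $j+\frac12$. Close the cycle with a half step, and use $y$ on both half steps. The gain is $2N\int_{I_0}v$ in $2N+2$ steps. Letting $N\to\infty$ gives

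$$\alpha(t)\ge\int_{I_0}v.$$

If $d=\frac12$, we may take $y=Y$ and $v=g$, and obtain $\alpha=\rho$. For any noninteger $c>1$, take $y=\eta\cos2\pi x$ and $v=u-y$, with $u$ from Lemma 3.2. Since $h>1$ is not an integer, for small $\eta$ we obtain

$$\alpha(t)\ge\omega(t)+\eta\Big(\frac{\sin\pi h}{\pi h}\Big)^2+O(\eta^2)>\omega(t).$$

*The inequality $\alpha<\rho$ in case (iii).* Here $0<d<\frac12$. We add a nonlinear correction to $\kappa*y$. Put

$$\hat y_j(x)=\int_{x+I_0}\exp(2\pi\mathrm i jz)\,y(z)\,dz,\qquad S_y(x)=\operatorname{sgn}\operatorname{Re}\big(\hat y_1(x)^2\,\overline{\hat y_2(x)}\big).$$

The map $y\mapsto S_y$ is odd, commutes with translations, and is unaffected by adding a constant to $y$. We claim that there is $\eta>0$ with the following property: if the left side of (8) exceeds $\rho-2\eta$, then $s\ge\frac12$ and $S_y=1$ on $I$.

Otherwise, take a sequence of counterexamples along which the left side of (8) tends to $\rho$. Adding a constant to $u$ and $y$, we may assume $u(0)=c$. By (8), along this sequence,

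$$s\to1,\qquad \langle u,\chi-\psi\rangle\to\beta(1),\qquad\langle u-y,\psi\rangle\to t\|\psi\|.$$

The last relation and $\|u-y\|\le t$ imply $u-y\to g$ in $L^2$. On $(0,c)$ we have $0<\psi<1$, so the function $\Phi$ in (7) is strictly positive there. The middle relation therefore forces $u'\to-\operatorname{sgn}x$ in measure on $[-c,c]$, and so $u\to c-|x|$ uniformly there. Consequently $y\to Y$ in $L^2[-1,1]$. Uniformly for $x\in I_0$, it follows that

$$\hat y_j(x)\to\frac{\sin^2(\pi jd)}{(2k+1)\pi^2j^2}>0\qquad(j=1,2).$$

This contradiction proves the claim.

It follows that $\int_I(u-\kappa*y-\eta S_y)\le\rho-\eta/2$ in all cases. The same holds for translates and after a change of sign. Summing around a cycle gives $\alpha\le\rho-\eta/2$. □

**4. Local deviations of $F_n$ and a bound from cycles.** Let $c_n$ be the parameter belonging to $t_n$. Put $\bar c_n=\max(1,c_n)$ and $w_n=\bar c_n\ell_n$. The definitions give

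$$t_n^2\asymp c_n^2\bar c_n,\qquad \omega(t_n)\asymp c_n,\qquad w_n\asymp\max\{p_n,(\lambda_n/n)^{1/3}\},\qquad c_n\ell_n\le C(\log n/n)^{1/3}.\tag{9}$$

In particular, $w_n$ satisfies (1) and $\log(1/w_n)\sim\lambda_n$.

We use two published results.

(A) Let $Q_n$ be the empirical measure of $n$ uniform variables on $[0,1]$, and let $q_n$ satisfy (1). Take the supremum of $|Q_n(I)-|I||$ over the intervals of length at most $q_n$ inside a fixed nondegenerate subinterval of $[0,1]$. Its ratio to $(2q_n\log(1/q_n)/n)^{1/2}$ tends to 1 in probability (Stute (1982); Deheuvels and Einmahl (2000)).

(B) Let $G_n$ be the Kaplan–Meier estimator of $G$. The probability that $\sqrt n\sup_xP(T_1>x)|G_n(x)-G(x)|$ exceeds $z$ is at most $2.5\exp(-2z^2+Cz)$, with $C$ absolute (Bitouzé, Laurent and Massart (1999)).

For the purpose of smoothing, we extend the restrictions of $f$, $F$ and $F_n$ to $[0,B]$ by reflection at $0$ and $B$. This preserves the bounds and the Lipschitz constant of $f$. For $x\in[0,B]$ put

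$$f^x(z)=\frac{f(x+\ell_nz)}{L\ell_n},\qquad \xi_x(\varphi)=\frac1{e_n}\int\varphi\Big(\frac{z-x}{\ell_n}\Big)\,d(F_n-F)(z).$$

Thus $f^x$ has Lipschitz constant at most 1. The next lemma is a version, uniform in $f$, of the upper half of the functional law of Deheuvels and Einmahl.

LEMMA 4.1. *If $q_n$ satisfies (1), then with probability tending to 1,*

$$D(F_n,q_n)\le3\gamma^{-1}(q_n\log(1/q_n)/n)^{1/2},\tag{10}$$

*whether or not the intervals include their endpoints. Fix $A>0$. Uniformly over $x\in[0,B]$ and over all $\varphi$ supported in $[-A\bar c_n,A\bar c_n]$ with total variation at most $A/\bar c_n$,*

$$|\xi_x(\varphi)|\le t_n(f(x)/m)^{1/2}\|\varphi\|+o_P(c_n).\tag{11}$$

PROOF. Let $\tilde F_n$ put mass $1/n$ on each uncensored observation, and let $d\tilde F=G\,dF$. Following Schäfer (1986), we write $dF_n=G_n^{-1}d\tilde F_n$ and compare it with $dF_n^*=G^{-1}d\tilde F_n$.

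After a quantile transformation, (A) bounds the increments of $\tilde F_n-\tilde F$ uniformly in $f$. Since $G$ is monotone, $G^{-1}1_I$ is a mixture of indicators of subintervals of $I$, with total weight at most $1/\gamma$. Hence (10) holds for $F_n^*$, with 2 in place of 3. By (B), the total variation of $F_n-F_n^*$ on intervals of mass at most $q_n$ is uniformly $O_P(q_nn^{-1/2})$. This proves (10).

For (11), put $\phi(z)=\bar c_n\varphi((z-x)/\ell_n)$. If its support leaves $[0,B]$, fold it back by reflection. The resulting function has variation at most $C$ and lives on an interval of length at most $2Aw_n$. Put $\tau_n=(w_n\lambda_n/n)^{1/2}$, and fix $\eta\in(0,1)$.

Write $\phi$ as a signed mixture of indicators of half-lines, and move their endpoints down to the grid $\eta w_n\mathbb Z$. Then round the values of the resulting step function towards zero to multiples of $\eta$. Call the result $\phi_1$. It has at most $C/\eta$ steps. By (10) with $q_n=M\eta w_n$, with probability tending to 1 and for all $\phi$,

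$$\Big|\int(\phi-\phi_1)\,d(F_n-F)\Big|\le C\sqrt\eta\,\tau_n,\qquad \|\phi-\phi_1\|^2\le C\eta w_n.$$

Replacing $F_n$ by $F_n^*$ in the integral of $\phi_1$ costs $o_P(\tau_n)$. By Bernstein's inequality, except with probability $2\exp(-z)$,

$$\Big|\int\phi_1\,d(F_n^*-F)\Big|\le\Big(\frac{2z}{\gamma n}\int\phi_1^2f\Big)^{1/2}+\frac{Cz}n.$$

There are $O(1/w_n)$ functions $\phi_1$, and only $O(1)$ of them arise from folded functions. Take $z=\eta\lambda_n$ for the latter and $z=(1+\eta)\lambda_n$ for the rest. Note that $\lambda_n/n=o(\tau_n)$. Since $\eta$ is arbitrary,

$$\Big|\int\phi\,d(F_n-F)\Big|\le\Big(\frac{2\lambda_n}{\gamma n}\int\phi^2f\Big)^{1/2}+o_P(\tau_n),$$

and the first term is absent for folded functions. Divide by $\bar c_ne_n$. Then (11) follows, because $f=f(x)+O(w_n)$ on the support and $\tau_n/(\bar c_ne_n)\asymp c_n$. □

The next lemma uses independent blocks, as in Korostelev (1993), with the $J$ hypotheses of a cycle in each block.

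LEMMA 4.2. *Fix $J$, $A$ and $\varepsilon\in(0,1)$. For each $n$, take a cycle of level $t_n$ with $J$ steps, whose points and supports lie in $[-A\bar c_n,A\bar c_n]$. Let $s_j$ be the step lengths, which may exceed 1. Let $r_j\ge0$ have sum at most the gain. Then every additive estimator satisfies*

$$\sup_{f\in\mathcal F}P_f\big(D(\nu_n,s_jp_n)\ge(1-\varepsilon)e_nr_j\ \text{for some }j\big)\to1.$$

*For $J=2$, additivity is not needed.*

PROOF. Put $\theta=(1-\varepsilon)^{1/2}$. We first equalize the integrals of the functions. We have $|\int(u_j-y)|\le t_n(2A\bar c_n)^{1/2}$. Subtract from $u_j$ the symmetric tent on $[A\bar c_n,(A+2K)\bar c_n]$ with integral $\int(u_j-y)$. Its squared norm is at most $4At_n^2/(3K)$, and its slope is $O(K^{-2})$ by (9). For a large fixed $K$ we may thus assume

$$\int u_j=\int y,\qquad u_j\in\mathrm{Lip},\qquad\theta^3\|u_j-y\|^2\le(1-\varepsilon)t_n^2,$$

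with the gain unchanged.

*The hypotheses.* Choose $B'<B$ with $(1-\varepsilon)G(B')/\gamma<1-\varepsilon/2$. Place in $(B',B]$ disjoint blocks $z_i+\theta w_n[-A,A+2K]$, $i=1,\dots,N$, where

$$N\asymp1/w_n=\exp((1+o(1))\lambda_n).$$

Put $m_n=m+2L(A+K)w_n$. For $\mathbf j\in\{1,\dots,J\}^N$, define on block $i$

$$f_{\mathbf j}(z)=m_n+L\theta\ell_n\,u_{j_i}\big((z-z_i)/(\theta\ell_n)\big).$$

Let $f_{\mathbf j}=m_n$ elsewhere on $[0,B]$, and place the remaining mass beyond $B$ in a way that does not depend on $\mathbf j$. Then $m\le f_{\mathbf j}\le m+o(1)$ on $[0,B]$, and $f_{\mathbf j}\in\mathcal F$ for large $n$. Every block has the same mass $\pi_n\asymp w_n$ under every $\mathbf j$.

In each block, the image of step $j$ has mass at most $s_jp_n$ for large $n$. Compute the mass of this image under hypothesis $j$. The oriented sum of these masses is $\theta^2e_n$ times the gain, whereas the oriented sum of their estimates is zero. For $J=2$ the latter holds for every estimator, since both steps cross the same interval. Hence the data determine an index $\hat\jmath_i$ such that $j_i=\hat\jmath_i$ forces an error of at least $(1-\varepsilon)e_nr_{j_i}$ on the image of step $j_i$. It suffices to show that, under the uniform prior on $\mathbf j$,

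$$P(\hat\jmath_i\ne j_i\text{ for all }i)\to0.\tag{12}$$

*Reduction to independent blocks.* Reveal all censoring times, and reveal each lifetime that is at most $B'$ or whose censoring time exceeds $B'$. This information determines the data. Let $n_i$ be the number of revealed lifetimes in block $i$. Apart from the positions of these lifetimes within their blocks, the information has a law free of $\mathbf j$, and we condition on it. The blocks are then independent. Block $i$ holds $n_i$ i.i.d. observations from the normalized block density, whose law we denote by $P_{j_i}$. The posterior is a product, so the conditional probability in (12) is at most

$$\prod_{i=1}^N\Big(1-\frac1J\int\min_j dP_j^{n_i}\Big).\tag{13}$$

*The overlap.* Let $Q$ be the block law built from $y$. The ratios $dQ/dP_j$ tend to 1 uniformly. By Taylor expansion, both $E_Q\log(dQ/dP_j)$ and $\frac12E_Q\log^2(dQ/dP_j)$ equal

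$$(1+o(1))\frac{L^2\theta^3\ell_n^3\|u_j-y\|^2}{2m\pi_n}\le(1+o(1))\frac{(1-\varepsilon)\lambda_n}{\gamma n\pi_n}.$$

Since $n\pi_n\to\infty$, with probability tending to 1 at least half of the blocks have $n_i\le(1+\varepsilon/4)nG(B')\pi_n$. In such a block, $\log(dQ^{n_i}/dP_j^{n_i})$ has $Q$-mean at most $(1-\varepsilon/4)\lambda_n$ and variance $O(\lambda_n)$. By Chebyshev's inequality, all $J$ of these variables are at most $(1-\varepsilon/8)\lambda_n$ with $Q$-probability at least $\frac12$. Therefore

$$\int\min_jdP_j^{n_i}\ge\tfrac12\exp(-(1-\varepsilon/8)\lambda_n),$$

and (13) tends to zero. □

**5. Minimax results.** With $Z$ distributed according to the kernel $\kappa$ belonging to $t_n$, define the smoothed Kaplan–Meier measure

$$\hat F_n(I)=E_Z\,F_n(I+\ell_nZ).$$

THEOREM 5.1. *Under the assumptions of Section 2, the minimax radii of $\mathcal E_1$, $\mathcal E_2$ and $\mathcal E_3$ are, respectively,*

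$$e_n\,\omega(t_n),\qquad e_n\,\alpha(t_n),\qquad e_n\,\rho(t_n).$$

*The third is attained by $\hat F_n$.*

PROOF. *Lower bounds.* Lemma 4.2, applied to the two-step cycle with $\pm g_0$, gives the bound for $\mathcal E_1$. For the other classes we pass to a subsequence on which $t_n\to t\in[0,\infty]$. If $t$ is $0$ or $\infty$, the three moduli are asymptotically equal by Theorem 3.3, and nothing remains to prove.

Let $0<t<\infty$, and fix $\theta<1$ close to 1. A fixed cycle of level $t$, with its functions multiplied by $\theta$, has level $t_n$ for large $n$. For $\mathcal E_2$, apply Lemma 4.2 with equal $r_j$ to a cycle that nearly attains $\alpha(t)$, and use the continuity of $\alpha$.

For $\mathcal E_3$, take $y=Y$. Cross $j+I_0$ with $Y+g(\cdot-j)$ for $j=1,\dots,N$, and return in one step of length $N$ with $Y$. After multiplication by $\theta$, the gain is $\theta N\rho(t)$. Apply Lemma 4.2 with

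$$r_1=\dots=r_N=\theta^2\rho(t),\qquad r_{N+1}=\theta(1-\theta)N\rho(t).$$

Here $\lambda_n\sim\frac13\log n$. So (2) gives $D(\nu_n,Np_n)\le C\sqrt N e_n$ with probability tending to 1, where $C$ does not depend on $N$. For large $N$ this excludes the event belonging to the last step, and the lower bound follows.

*Upper bound for $\mathcal E_3$.* Let $I=x+s\ell_nI_0$ have mass at most $p_n$. Then $s\le1$ and $sf(x)/m\le1+o(1)$. We have

$$e_n^{-1}(\hat F_n(I)-F(I))=\langle f^x,\psi_s-\chi_s\rangle+\xi_x(\psi_s).$$

The variation of $\psi_s$ is at most 2 and at most that of $\kappa$, hence at most $C/\bar c_n$. By (5) and (11), the absolute value of the right side is at most $\rho(t_n)+o_P(c_n)$.

To verify (2), let $F(I)\le q_n$. Each translate $I+\ell_nZ$ folds into at most two intervals of mass at most $Mq_n/m$, so (10) bounds the random part of the error. The integrand of $\beta$ is at most $c_n$ and vanishes for $|x|>c_n$. The bias is therefore at most

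$$e_nc_n\min(s,2c_n)\le L\big(2|I|(c_n\ell_n)^3\big)^{1/2}\le C(q_n\log n/n)^{1/2},$$

by (9).

*Upper bound for $\mathcal E_1$.* If $c_n\le1$, use $\hat F_n$. Otherwise estimate the mass of $x+s\ell_nI_0$ by $s\int\psi_0((z-x)/\ell_n)\,dF_n(z)$, and apply (6) and (11).

*Upper bound for $\mathcal E_2$.* Fix $\varepsilon\in(0,1)$, and use $\hat F_n$ whenever $\rho(t_n)\le(1+\varepsilon)\alpha(t_n)$. By Theorem 3.3, the remaining $t_n$ lie in a compact subset of $(0,\infty)$. For these $n$, choose $A\ge1/\varepsilon$ large and then $\eta>0$ small, and put

$$y_n(z)=F_n(z+\eta\ell_nI_0)/(\eta\ell_n).$$

Define $y_n^x$ in the same way as $f^x$. Call $f_1\in\mathcal F$ *plausible* if

$$\|f_1^x-y_n^x\|_{L^2[-2A,2A]}<(1+\varepsilon)t_n(f_1(x)/m)^{1/2}\quad\text{for all }x\in[0,B].$$

The true density is plausible with probability tending to 1. Indeed, if $\|\varphi\|=1$ and $\varphi$ is supported in $[-2A,2A]$, then

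$$|\langle y_n^x-f^x,\varphi\rangle|\le|\xi_x(U_\eta*\varphi)|+\eta\sqrt A.$$

The function $U_\eta*\varphi$ has norm at most 1 and variation at most $4\sqrt A/\eta$, so (11) applies.

A *move* from $z$ to $z'$ in $[0,B]$ is a choice of a plausible $f_1$ with $|\int_z^{z'}f_1|\le p_n$. Its value is $\int_z^{z'}f_1$. We claim that, for large $n$, every closed chain of $J$ moves has total value at most $Jr$, where

$$r=(1+2\varepsilon)^3e_n\alpha(t_n).$$

Suppose first that the chain lies in $[x,x+A\ell_n]$ and uses $f_1,\dots,f_J$. On $[-2A,2A]$, the differences $f_i^x-f_j^x$ are 2-Lipschitz and bounded in $L^2$. Hence they are bounded there by a constant $C$ that does not depend on $A$. So all the $f_j$ equal $f_1(x)+O(A\ell_n)$ on the window. Put $\theta=f_1(x)/m\ge1$. For large $n$, the steps have length at most $s\ell_n$, and the distances from $f_j^x$ to $y_n^x$ in $L^2[-2A,2A]$ are at most $t'$, where

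$$s=\min\{1,(1+\varepsilon)/\theta\},\qquad t'=(1+2\varepsilon)\sqrt\theta\,t_n.$$

Let $y$ be the projection of $y_n^x$ onto the convex hull of the $f_j^x$ in that space. It is 1-Lipschitz, and its distance from each $f_j^x$ is at most $t'$. Extend it to a compactly supported element of Lip. Let $\zeta$ equal 1 on $[-A,A]$, vanish outside $[-2A,2A]$, and be linear in between. The functions $u_j=y+\zeta(f_j^x-y)$ have Lipschitz constant at most $1+C/A$, which is at most $1+\varepsilon$ for large $A$.

The substitution $u\mapsto u(s\,\cdot)/((1+\varepsilon)s)$ now produces a cycle with steps of length at most 1. Since $\alpha(t)/t$ is nonincreasing, the value of the chain is at most

$$Je_n(1+\varepsilon)s^2\,\alpha\Big(\frac{t'}{(1+\varepsilon)s^{3/2}}\Big)\le Je_n(1+2\varepsilon)\sqrt{s\theta}\,\alpha(t_n)\le J(1+2\varepsilon)^2e_n\alpha(t_n).$$

For a general chain, averaging over offsets gives a grid of mesh $A\ell_n$ that cuts at most $J/A$ of the moves. Project the chain onto each grid cell by the nearest-point map, and discard steps of length zero. This yields closed chains with the same total value and at most $J(1+1/A)$ moves in all. The claim follows.

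We finish with the potential construction of Rockafellar (1966). Put

$$\Psi_n(z)=\sup\{\text{total value}-r\cdot\text{number of moves}\},$$

where the supremum is over chains from $0$ to $z$. Put $\Psi_n=0$ if no density is plausible. The supremum is finite by the claim, since all such chains can be closed by one fixed chain from $z$ to $0$. It is measurable, since plausibility of a given density is an open condition on $y_n$ in $L^2$.

If $f$ is plausible and $|\int_z^{z'}f|\le p_n$, appending a move gives $\Psi_n(z')\ge\Psi_n(z)+\int_z^{z'}f-r$. Exchanging $z$ and $z'$ shows that the increments of $\Psi_n$ have loss at most $r$. □

The verification of (2) applies to smoothing by any even probability kernel whose support has length $O((\log n/n)^{1/3})$. Hence, if $t_n$ converges to a value in case (iii) of Theorem 3.3, no such smoothing of $F_n$ is minimax in $\mathcal E_2$.

COROLLARY 5.2. *In each of the three classes, $F_n$ attains the minimax radius if and only if $np_n^3/\log n\to\infty$. The radius is then asymptotic to*

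$$\big(2p_n\log(1/p_n)/(\gamma n)\big)^{1/2}.$$

*If $np_n^3/\log n\to0$, it is asymptotic in each class to $p_n\big(L\log n/(m^2\gamma n)\big)^{1/3}$.*

PROOF. By (10), $F_n$ belongs to $\mathcal E_3$. The two conditions on $p_n$ mean $t_n\to0$ and $t_n\to\infty$. In these cases the moduli are asymptotic to $t_n$ and $(3t_n^2/2)^{1/3}$, which gives the formulae. If $t_n\to0$, then (11) with $\varphi=\chi_s$ gives $D(F_n,p_n)\le(1+o_P(1))e_nt_n$.

For the converse, fix $f$ and apply (A) to the subintervals of $[B',B]$ with $\tilde F$-mass at most $\gamma p_n$. Their $F$-mass is at most $p_n$. The supremum and the variation of $1/\gamma-1/G$ on $[B',B]$ tend to zero as $B'\to B$. The comparison in the proof of (10) thus shows, for every $\varepsilon>0$, that

$$P_f\Big(D(F_n,p_n)\ge(1-\varepsilon)\big(2p_n\log(1/p_n)/(\gamma n)\big)^{1/2}\Big)\to1.$$

This threshold is at least $(1-\varepsilon)e_nt_n$. On the other hand, $\rho(t)=\langle g,\chi\rangle<t$, and $\rho(t)/t$ is continuous and tends to zero at infinity. So $F_n$ is not minimax along any subsequence on which $t_n$ stays away from zero. □

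The estimator $F_n$ does not depend on $p_n$. The last result shows that exact minimaxity can require such dependence, even in the range where all three moduli agree.

COROLLARY 5.3. *Let $t_n\to t$ with $0<t^2\le2/3$, and fix $s>1$. Let $R_n$ and $R_n'$ be the minimax radii of $\mathcal E_2$ for $p_n$ and $sp_n$. There is $\varepsilon>0$ such that every additive estimator satisfies*

$$\sup_{f\in\mathcal F}P_f\big(D(\nu_n,p_n)\ge(1+\varepsilon)R_n\ \text{ or }\ D(\nu_n,sp_n)\ge(1+\varepsilon)R_n'\big)\to1.$$

PROOF. By Theorems 3.3 and 5.1, $R_n\sim e_n\omega(t)$ and $R_n'\sim e_ns^2\omega(ts^{-3/2})$. In the present range $\psi_0=U_h*\chi$. By scaling, Lemma 3.2 holds for an interval $I$ of length $s$, with $s^2\omega(ts^{-3/2})$ in place of $\omega(t)$ and $U_{h'}*1_I$ in place of $\psi_0$. Here $h'^2(s-h'/3)=t^2$, so $h'\ne h$. For a backward step, apply the lemma to $-y_0$ and change the sign of $u$.

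Take

$$y_0=(U_h-U_{h'})*(1_{(0,1]}-1_{(s,s+1]}).$$

This function is Lipschitz and compactly supported, and its Fourier transform shows that it is not zero. With $y=\eta y_0$, the cycle through $0,1,1+s,s,0$ has gain

$$2\omega(t)+2s^2\omega(ts^{-3/2})+\eta\|y_0\|^2+O(\eta^2).$$

Fix a small $\eta$, multiply the functions by a constant slightly less than 1, and apply Lemma 4.2. □
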